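# Horizon-Free Policy Improvement for Sequential Decisions Under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged decisions are often made by experts who know more than the log records. Namkoong et al. (2020) bound the value of a new policy when one decision is confounded in this way. They point to two obstacles to going further: confounding at several decisions makes the worst-case problem nonconvex, and importance weights grow exponentially with the horizon. We show that, for the task of improving a binary outcome, both obstacles disappear once the policy may see the expert's proposed action and accept it.

Under Rosenbaum's model at *every* decision, we find the largest value that any policy can guarantee, and we determine the minimax rate for learning such a policy. From $n$ episodes and well-specified model classes of log-cardinality $d$, the rate is $(d/n)^{\min\{1/2,\,1-1/p\}}$, with a logarithmic correction at $p=2$. The exponent $p>1$ is explicit. Neither the rate nor its constants depend on the horizon, and we need no Markov, mixing or Bellman completeness assumption. The procedure also returns a lower confidence bound that stays valid when the value function is misspecified.

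## 1 Introduction

Before deploying a decision policy, we would like evidence that it improves on current practice. Observational data can supply this evidence only under assumptions about why the logged decisions were taken. Sensitivity analysis replaces the assumption that all these reasons were recorded by a bound $\Gamma$ on the influence of the unrecorded ones.

Namkoong et al. (2020) brought this approach to sequential decisions. They showed by example that small per-decision confounding can compound exponentially, and therefore restricted confounding to a single decision. They left the case of several confounded decisions open. They also reported that lack of overlap makes estimation difficult beyond about ten steps.

We study the question behind their bounds. If every decision may be confounded, how much improvement can be guaranteed, and how many episodes does it take to obtain it? We answer both parts for binary outcomes, such as survival.

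The answer depends on whether the expert stays in the loop. Under overlap, the worst-case value of every policy that ignores the expert is exponentially small in the horizon (Proposition 1). For policies that see the expert's proposal, the best guarantee solves a scalar Bellman equation, even when the confounders have arbitrary memory (Theorem 1).

Our main result is that this guarantee can be learned from a number of episodes that does not depend on the horizon (Theorem 2), at a rate that no procedure can improve (Theorem 3). The corresponding statement is false at $\Gamma=1$, where the benchmark is the ordinary optimal value. The difference is that for $\Gamma>1$, each override of the expert divides the guaranteed odds of success by $\Gamma$. A maximin policy overrides only when it can recover this cost. If success is never certain, it can rarely do so many times, and its importance weights have a power-law tail uniformly in the horizon. Thus any improvement that could be certified with infinite data can be certified, up to a small error, without paying for the horizon.

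### 1.1 Motivating example: decision support for sepsis

Consider the sepsis application of Namkoong et al., with survival as the outcome. Suppose that unrecorded bedside information affects every order placed by the care team. A decision support system reviews each proposed order and either accepts it or substitutes another.

Accepting an order needs no counterfactual reasoning, because the team then acts on its private information just as it did in the data. Substituting an order requires comparing patients who received different treatments, and only this comparison is exposed to confounding. Our results say when to substitute, and how much data is needed to learn this, however long the stay in intensive care.

## 2 Related Work

For a single decision, our sensitivity model is that of Rosenbaum (2002), whose roots are in Cornfield et al. (1959). Yadlowsky et al. (2022) compute bounds under it by loss minimization. Kallus and Zhou (2018) introduced confounding-robust policy improvement.

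For sequential decisions, most tractable methods assume that confounders have no memory (Kallus and Zhou, 2020; Bruns-Smith, 2021; Bruns-Smith and Zhou, 2023; Alvarez and Ferrando, 2026). Kausik et al. (2024) show that methods of this kind can fail badly when they do have memory. Tan (2025) allows memory and obtains sharp population bounds for static treatment strategies under a marginal sensitivity model. Chen and Zhang (2023) improve on a baseline regime through a Bellman recursion, using instruments. To our knowledge, no horizon-free learning guarantee was known under confounding at every decision.

Policies that see the expert's proposal are regimes depending on the *natural value of treatment* (Richardson and Robins, 2013; Young et al., 2014). Their use in decision making is developed by Stensrud et al. (2024) and Laurendeau et al. (2026). Closest to our population result are two single-decision papers. Gao and Yin (2023) learn confounding-robust rules for deferring to an expert. Levis et al. (2024) show that bounds need only account for units whose treatment is changed. We use their observation at each step.

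Without confounding, a well-specified value function and good coverage do not in general suffice for efficient offline learning or evaluation (Foster et al., 2022; Jia et al., 2024). Theorem 2 avoids these barriers because its benchmark is the best *guaranteed* value.

Several of our tools are familiar. The estimator has the telescoping form of Jiang and Li (2016) and is truncated as in heavy-tailed mean estimation (Bubeck et al., 2013). The exponent comes from a moment condition of Cramér–Kesten type (Kesten, 1973). We analyze the behavior policy through the likelihood of whole trajectories, as do Foster et al. (2024), and the lower bound uses Assouad's method.

## 3 Formulation

An episode has $T$ decisions. The action set $\mathcal A$ is finite with at least two elements, and states lie in standard Borel spaces. For each action sequence $a_{1:T}$, let $S_t(a_{1:t-1})$ be the potential state and $Y(a_{1:T})\in\{0,1\}$ the potential outcome. Let $A_t(a_{1:t-1})$ be the action that the expert would *propose* at time $t$ if $a_{1:t-1}$ had been *executed*.

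In the logged data every proposal is executed. We observe $n$ independent copies of $(S_1,A_1,\dots,S_T,A_T,Y)\sim P$. Write $H_t=(S_1,A_1,\dots,S_t)$ and $\pi_t(a\mid h)=P(A_t=a\mid H_t=h)$, which we assume is positive. We fix versions of the conditional laws of $P$. They may depend on the entire history.

Let $W_t$ collect all potential outcomes, and all potential states and proposals after time $t$.

**Assumption 1.** For each $t$ there is a variable $U_t$ such that $A_t$ is independent of $W_t$ given $(H_t,U_t)$. The conditional law of $A_t$ given $(H_t,U_t)$ satisfies, for all $h,a,a',u,u'$,
$$
\pi_t(a\mid h,u)\,\pi_t(a'\mid h,u')\le\Gamma_t\,\pi_t(a'\mid h,u)\,\pi_t(a\mid h,u').\tag{1}
$$

This is the every-decision model of Namkoong et al., with later proposals added to $W_t$ because our policies may use them. A *world* is a joint law of the potential variables and the $U_t$. Let $\mathcal W(P)$ be the set of worlds that satisfy Assumption 1 and have observed law $P$.

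Call a world *structural* if it is generated by a sequence of kernels with independent noise, where the proposal is drawn from $\pi_t(\cdot\mid H_t,U_t)$ and affects later variables only through the executed action. Partially observed Markov decision processes are examples. The independence in Assumption 1 is automatic in a structural world. All the worlds that we construct are structural.

A *policy* $\bar\pi$ chooses the executed action $\bar A_t$. It may use the states, proposals and executed actions so far, including the current proposal, and independent randomness. It is *autonomous* if it ignores all proposals, as do the evaluation policies of Namkoong et al. Define
$$
\underline V(\bar\pi)=\inf_{\mathcal W(P)}\mathbb E[Y(\bar A_{1:T})],\qquad V^\star=\sup_{\bar\pi}\underline V(\bar\pi).
$$
Accepting every proposal has value $\mathbb E[Y]$ in every world. Hence $V^\star-\mathbb E[Y]$ is the largest improvement that could be certified with infinite data.

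Our statistical results require overlap in both actions and outcomes.

**Assumption 2.** There are $C\ge2$ and $b\in[1/2,1)$ such that $\pi_t(a\mid h)\ge1/C$ and $\mathbb E[Y\mid H_T=h,A_T=a]\le b$ for all $t,h,a$.

Both conditions concern only the observed law. The first still allows ordinary importance weights to be exponentially large in $T$. The second says that no recorded history makes success certain.

## 4 The best guarantee under unobserved confounding

We first show that the pessimism of Namkoong et al. about autonomous policies is justified for every observed law with overlap. The proof is in Appendix B.1.

**Proposition 1.** *Let Assumption 2 hold, let $\Gamma_t\equiv\Gamma$, and put $c=\frac1{8C^2}\big(\frac{\Gamma-1}{\Gamma+1}\big)^2$. There is a world in $\mathcal W(P)$ in which every autonomous policy has value at most $e^{-cT}/(1-b)$.*

We therefore turn to policies that use the proposal. Define
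$$
\psi_t(x)=\frac{x}{x+\Gamma_t(1-x)},\qquad x\in[0,1].
$$
This map divides odds by $\Gamma_t$. It is increasing and convex, with $\psi_t(x)\le x$ and $1/\Gamma_t\le\psi_t'\le\Gamma_t$. For a Bernoulli$(x)$ variable, $\psi_t(x)$ is the minimizer of the weighted squared loss used by Namkoong et al.

A *score* is a sequence $f=(f_t)_{t\le T}$ of measurable functions $f_t(h,a)\in[0,1]$. Let $a_t^f(h)$ maximize $f_t(h,\cdot)$, with ties broken in a fixed order, and let $m_t^f(h)$ be the maximum. Put
$$
B_t^f(h)=\{a:f_t(h,a)<\psi_t(m_t^f(h))\},\qquad v_t^f(h,a)=\max\{f_t(h,a),\ \psi_t(m_t^f(h))\}.
$$
Note that $a_t^f\notin B_t^f$. At executed history $h$, the policy $\bar\pi^f$ replaces a proposal in $B_t^f(h)$ by $a_t^f(h)$ and accepts every other proposal. When we omit arguments, functions are evaluated at the observed $(H_t,A_t)$. We set $v^f_{T+1}=Y$.

The next lemma, proved in Appendix A.1, describes the cost of an override.

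**Lemma 1.** *Fix a score $f$ and a world in $\mathcal W(P)$. There are functions $\bar f_t,\bar v_t$ with values in $[0,1]$, and $\bar v_{T+1}=Y$, such that $\bar\pi^f$ has value $\mathbb E[\bar v_1]$ and $\bar f_t=\mathbb E[\bar v_{t+1}\mid H_t,A_t]$. For almost every $h$,*
$$
\bar v_t(h,a)=\bar f_t(h,a)\ \text{ if }a\notin B_t^f(h),\qquad
\bar v_t(h,a)\ge\psi_t\big(\bar f_t(h,a_t^f(h))\big)\ \text{ if }a\in B_t^f(h).
$$

Define the score $Q$ backward in time by
$$
Q_t(h,a)=\mathbb E\big[v^Q_{t+1}\mid H_t=h,A_t=a\big],\qquad t=T,\dots,1,\tag{2}
$$
and write $V_t(h)=\sum_a\pi_t(a\mid h)\,v_t^Q(h,a)$. These quantities depend only on $P$.

**Theorem 1.** *For any $\Gamma_1,\dots,\Gamma_T\in[1,\infty)$,*
$$
V^\star=\underline V(\bar\pi^Q)=\mathbb E[v_1^Q].
$$
*Moreover, there is a single world in $\mathcal W(P)$, with binary confounders, in which no policy has value above $V^\star$.*

The proof is in Appendix B.2. In the least favorable world, $U_t$ records whether success is still possible. The policy $\bar\pi^Q$ never wastes that possibility, so even a policy that observed $U_t$ could do no better. Setting $\Gamma_t=1$ outside a chosen set of times covers any pattern of confounded decisions.

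Theorem 1 also determines the level of confounding at which improvement can no longer be certified. Let $\mu_t(h,a)=\mathbb E[Y\mid H_t=h,A_t=a]$ be the ordinary outcome regression.

**Corollary 1.** *We have $V^\star>\mathbb E[Y]$ if and only if, for some $t$, the set $B_t^\mu(H_t)$ is nonempty with positive probability. In that case a policy that overrides only at time $t$ already guarantees a strict improvement.*

The condition asks that some observed odds ratio between two actions exceed $\Gamma_t$. A Cornfield-type threshold is thus exact in the sequential problem, and it does not compound over time. See Appendix B.3 for the proof.

## 5 Learning at a horizon-free rate

From now on $\Gamma_t\equiv\Gamma>1$, we write $\psi$ for $\psi_t$, and Assumption 2 holds. The letter $K$ denotes positive constants that depend only on $(\Gamma,C,b)$ and may change from line to line. Define
$$
p=\min_{0\le x<b}\ \frac{\log\Big(1+(C-1)\,\dfrac{b-\psi(x)}{b-x}\Big)}{\log\big(1+(C-1)\,\psi'(x)\big)}.\tag{3}
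$$
Lemma 4 in Appendix A.2 shows that $p>1$. For $0<\varepsilon\le1$ put
$$
r_p(\varepsilon)=\begin{cases}\varepsilon^{1-1/p},&p<2,\\ \sqrt{\varepsilon\log(e/\varepsilon)},&p=2,\\ \sqrt\varepsilon,&p>2.\end{cases}
$$

**An observable lower bound.** The recursion (2) nests $T$ nonlinear conditional expectations. Since $\psi$ is convex, we may replace it by a tangent line at each step. This gives a lower bound that is a single expectation.

Fix a score $f$, a working behavior policy $\tilde\pi$ with all probabilities at least $1/C$, and a level $M\ge1$. Along an observed episode define
$$
\rho_t=\frac{\tilde\pi_t(B_t^f\mid H_t)}{\tilde\pi_t(a_t^f\mid H_t)},\qquad
\omega_t=\mathbf 1\{A_t\notin B_t^f\}+\mathbf 1\{A_t=a_t^f\}\,\psi'(m_t^f)\,\rho_t .
$$
Then $\rho_t\le C-1$ and $\omega_t\le L:=1+(C-1)\Gamma$. Also $\omega_t=1$ whenever $B_t^f$ is empty.

Let $\Omega_0=1$, $\Omega_t=\omega_1\cdots\omega_t$ and $\Omega^*=\max_{0\le t\le T}\Omega_t$. The sequence $\Omega_t$ is nondecreasing until the first time that $A_t\in B_t^f$, and is zero from then on. With $I_t=\mathbf 1\{\Omega_0,\dots,\Omega_t\le M\}$, define
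$$
\Phi_{f,\tilde\pi}=v_1^f+\sum_{t=1}^T\Omega_t\big(I_t\,v^f_{t+1}-I_{t-1}f_t\big).\tag{4}
$$

**Lemma 2.**

*(a) For all $f$ and $\tilde\pi$, $\ |\Phi_{f,\tilde\pi}|\le\min\{\Omega^*,LM\}$.*

*(b) For every score $f$, $\ \mathbb E[\Phi_{f,\pi}]\le\underline V(\bar\pi^f)$.*

*(c) For every $\tilde\pi$, $\ \mathbb E[\Phi_{Q,\tilde\pi}]\ge V^\star-LM\,P(\Omega^*>M)$.*

The proof is in Appendix C.1. Both the bias and the variance at $f=Q$ are governed by the tail of $\Omega^*$. The next lemma controls this tail and is the main step of the paper. Put
$$
D_t=\sum_a\Big(\sqrt{\pi_t(a\mid H_t)}-\sqrt{\tilde\pi_t(a\mid H_t)}\Big)^2,\qquad
\Delta(\tilde\pi)=\mathbb E\Big[\min\Big\{1,\sum_tD_t\Big\}\Big].
$$

**Lemma 3.** *For $f=Q$, every horizon $T$ and every $x\ge1$,*
$$
P(\Omega^*>x)\le K\big(x^{-p}+\Delta(\tilde\pi)\big).
$$

We prove this in Appendix C.2. When $\tilde\pi=\pi$, the key fact is that $\Omega_t^p\,(b-Q_t)$ is a supermartingale: growth of the weight uses up the remaining room for improvement.

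**The procedure.** Let $\mathcal F$ be a finite class of scores. Let $\Pi$ be a finite class of behavior policies with all probabilities at least $1/C$. An element of either class specifies all $T$ steps, as a sequence model does. For $\delta\in(0,1)$ set
$$
d=\log\frac{5|\mathcal F||\Pi|}{\delta},\qquad\varepsilon=\frac dn,\qquad M=\frac{r_p(\varepsilon)}{\varepsilon},\qquad\lambda=\frac1{2LM}.
$$
Let $\ell(\tilde\pi)$ be the log-likelihood of all actions in the sample, and let $\hat\Pi=\{\tilde\pi\in\Pi:\ell(\tilde\pi)\ge\max_\Pi\ell-d\}$. Writing $\hat{\mathbb E}_n$ for the sample mean, define
$$
\hat V(f)=\min_{\tilde\pi\in\hat\Pi}\hat{\mathbb E}_n\big[\Phi_{f,\tilde\pi}-\lambda\Phi_{f,\tilde\pi}^2\big]-\frac\varepsilon\lambda,\qquad
\hat f\in\arg\max_{f\in\mathcal F}\hat V(f).
$$

**Theorem 2.** *Suppose that $\pi\in\Pi$ and $n\ge d$. With probability at least $1-\delta$, both of the following hold.*

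*(i) For all $f\in\mathcal F$, $\ \underline V(\bar\pi^f)\ge\hat V(f)$.*

*(ii) If $Q\in\mathcal F$, then*
$$
\underline V(\bar\pi^{\hat f})\ \ge\ \hat V(\hat f)\ \ge\ V^\star-K\,r_p(d/n).
$$

*The constant $K$ does not depend on $T$ or on the state spaces.*

The proof is in Appendix C.3. Part (i) requires nothing of $\mathcal F$. In part (ii) the comparison is with all policies, including randomized and history-dependent ones.

**Optimality.** The rate cannot be improved, even when the behavior policy is known. We prove this in Appendix C.4.

**Theorem 3.** *Fix $\Gamma>1$, $C\ge2$ and $b\in[1/2,1)$. There is a constant $K$ such that the following holds for all integers $1\le k\le n$ and $T\ge K\log(en/k)$. There are $2^k$ observed laws satisfying Assumption 2, with two actions and a common behavior policy. For any procedure based on $n$ episodes, under one of these laws the returned policy $\bar\pi$ satisfies*
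$$
V^\star-\underline V(\bar\pi)\ge r_p(k/n)/K
$$
*with probability at least $1/8$.*

Taking $\mathcal F$ to consist of the $2^k$ corresponding scores $Q$ shows that Theorems 2 and 3 match up to constants in all three regimes.

For a numerical illustration, take $C=2$ and $b=0.9$. The first two values of $\Gamma$ below are those used in the main sepsis experiments of Namkoong et al.

| $\Gamma$ | $p$ | rate in $n$ |
|---|---|---|
| 2 | 1.32 | $n^{-0.24}$ |
| 5 | 1.83 | $n^{-0.45}$ |
| 7 | 2.07 | $n^{-1/2}$ |

The exponent $p$ tends to $1$ as $\Gamma\downarrow1$. It also tends to $1$ as $b\uparrow1$, as one sees by taking $x=1-\sqrt{1-b}$ in (3). By Theorem 3, no polynomial horizon-free rate holds uniformly in either limit. At $\Gamma=1$ the obstruction is the familiar one. The best policy may depend on the outcome after one particular action sequence, which the data contain with probability $C^{-T}$.

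## 6 Discussion

We have determined the best guaranteed improvement under confounding at every decision, and the minimax rate for learning it. The gains that require exponentially many episodes to discover are ones that confounding already prevents us from certifying. What remains can be learned at a rate set by the strength of confounding and the per-decision overlap.

Optimality is proved for binary outcomes. For a total reward in $[0,1]$, Lemmas 1–3 and Theorem 2 hold with the same proofs if $V^\star$ is replaced by $\mathbb E[v_1^Q]$. The certificate is then valid but may be conservative. We also do not compute the sharp bound for an arbitrary fixed policy.

The model requires that the expert remain available, and that an override affect later proposals only through the executed action. Our guarantees are statistical, and we do not address the cost of optimizing over $\mathcal F$ and $\Pi$. Finding the best guarantee and its minimax rate for real-valued rewards is a natural next problem.

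## A Proof of basic lemmas

We use the following equivalence for $x,x'\in[0,1]$:
$$
x\ge\psi_t(x')\quad\Longleftrightarrow\quad x'(1-x)\le\Gamma_t\,x(1-x').\tag{5}
$$

### A.1 Proof of Lemma 1

Let $Z\in[0,1]$ be a function of $(H_t,W_t)$. Fix $h,a,a'$, and let $x$ and $x'$ be the conditional means of $Z$ given $(H_t,A_t)=(h,a)$ and $(h,a')$. Put $z(u)=\mathbb E[Z\mid H_t=h,U_t=u]$. By conditional independence,
$$
x\,\pi_t(a\mid h)=\mathbb E[z(U_t)\,\pi_t(a\mid h,U_t)\mid H_t=h],
$$
and likewise for $a'$ and for $1-Z$.

Exchange $a$ and $a'$ in (1) and multiply by $z(u)(1-z(u'))$. Integrate $u$ and $u'$ independently against the law of $U_t$ given $H_t=h$, and divide by $\pi_t(a\mid h)\pi_t(a'\mid h)$. This gives $x'(1-x)\le\Gamma_tx(1-x')$. By (5),
$$
\mathbb E[Z\mid H_t=h,A_t=a]\ge\psi_t\big(\mathbb E[Z\mid H_t=h,A_t=a']\big).\tag{6}
$$

Let $Y_t(a)$ be the outcome when we execute the observed $A_1,\dots,A_{t-1}$, then $a$, and then follow $\bar\pi^f$. It is a function of $(H_t,W_t)$. Let $\bar a_t(h,a)$ be the action that $\bar\pi^f$ executes at history $h$ and proposal $a$. Define
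$$
\bar f_t(h,a)=\mathbb E[Y_t(a)\mid H_t=h,A_t=a],\qquad
\bar v_t(h,a)=\mathbb E[Y_t(\bar a_t(h,a))\mid H_t=h,A_t=a].
$$
The value of $\bar\pi^f$ is $\mathbb E[\bar v_1]$. We have $Y_t(A_t)=Y_{t+1}(\bar a_{t+1}(H_{t+1},A_{t+1}))$ for $t<T$, and $Y_T(A_T)=Y$. The tower law gives $\bar f_t=\mathbb E[\bar v_{t+1}\mid H_t,A_t]$.

If $a\notin B_t^f(h)$, then $\bar a_t(h,a)=a$ and the two functions agree. Otherwise apply (6) with $a'=a_t^f(h)$ and $Z=Y_t(a')$. ∎

### A.2 The exponent

**Lemma 4.** *The minimum in (3) is attained at some $x_*\in(0,b)$, and $p>1$. For all $x\in[0,b]$ and $\rho\in[0,C-1]$,*
$$
(1+\rho\,\psi'(x))^p\,(b-x)\le(b-x)+\rho\,(b-\psi(x)).\tag{7}
$$
*Equality holds at $x=x_*$, $\rho=C-1$.*

*Proof.* The ratio in (3) is continuous on $[0,b)$. It tends to infinity as $x\uparrow b$, because $\psi(b)<b$. So the minimum is attained. By convexity,
$$
\frac{b-\psi(x)}{b-x}>\frac{\psi(b)-\psi(x)}{b-x}\ge\psi'(x),
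$$
so $p>1$.

Let $\phi(y)=y/((1+y)\log(1+y))$. This function is strictly decreasing on $(0,\infty)$, since $(1/\phi)'(y)=(y-\log(1+y))/y^2>0$. The logarithmic derivative at $x=0$ of the ratio in (3) equals
$$
\Big(1-\frac1\Gamma\Big)\Big(\frac{\phi(C-1)}{b}-2\,\phi\Big(\frac{C-1}\Gamma\Big)\Big).
$$
This is negative because $b\ge1/2$. Hence $x_*>0$.

For $x<b$, (7) is an equality at $\rho=0$ and holds at $\rho=C-1$ by (3). Its left side is convex in $\rho$ and its right side is affine, so it holds in between. For $x=b$ it is immediate. The equality at $x_*$ restates (3). ∎

## B Proof of population results

### B.1 Proof of Proposition 1

The set $\mathcal W(P)$ contains an unconfounded world, so there is nothing to prove if $e^{-cT}>1-b$. Assume the contrary.

Fix an action $a_0$. Put $\theta=(\Gamma-1)/(\Gamma+1)$ and $g_t(h,a)=\theta(\mathbf 1\{a=a_0\}-\pi_t(a_0\mid h))$. Then $\sum_a\pi_t(a\mid h)g_t(h,a)=0$ and $\theta/C\le|g_t|\le\theta$. Let $U_1,\dots,U_T$ be independent uniform signs. Draw states from the observed transition kernels, and draw proposals from
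$$
\pi_t(a\mid h,u)=\pi_t(a\mid h)\,(1+u\,g_t(h,a)).
$$
With $z=\theta^2\pi_t(a_0\mid h)(1-\pi_t(a_0\mid h))$, the largest odds ratio in (1) is $(1+\theta+z)/(1-\theta+z)\le\Gamma$.

Let $\Lambda=\prod_t(1+U_tg_t)$, computed along the executed trajectory. Let $\mathbb E_U$ average over uniform signs with the trajectory held fixed. Then $\mathbb E_U\Lambda=1$ and
$$
\mathbb E_U\sqrt\Lambda=\prod_t\tfrac12\big(\sqrt{1+g_t}+\sqrt{1-g_t}\big)\le\prod_t(1-g_t^2/8)\le e^{-cT}.
$$

When every proposal is executed, the trajectory $(H_T,A_T)$ and the signs have joint density $\Lambda$ with respect to the product of $P$ and the uniform law. So the trajectory has the correct law. The conditional probability of $\{\Lambda>1\}$ given the trajectory is
$$
\zeta=1-\mathbb E_U[\Lambda\mathbf 1\{\Lambda\le1\}]\ge1-e^{-cT}\ge b.
$$
We may therefore draw $Y$ as a Bernoulli variable with mean $\mu_T\mathbf 1\{\Lambda>1\}/\zeta$. The resulting world lies in $\mathcal W(P)$.

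Under an autonomous policy the executed trajectory is independent of the signs. Its value is at most the probability that $\Lambda>1$, which is at most $e^{-cT}$ by Markov's inequality applied to $\sqrt\Lambda$. ∎

### B.2 Proof of Theorem 1

Apply Lemma 1 with $f=Q$. If $\bar v_{t+1}\ge v^Q_{t+1}$, then $\bar f_t\ge Q_t$ by (2), and then $\bar v_t\ge v_t^Q$ because $\psi_t$ is increasing. Backward induction gives $\underline V(\bar\pi^Q)\ge\mathbb E[v_1^Q]$.

It remains to construct a world in which no policy does better. Write $v_t=v_t^Q$, $[x]_1=x$ and $[x]_0=1-x$. A ratio with zero denominator is read as $1$. Define a structural world with $U_t\in\{0,1\}$ as follows.

1. Draw $S_1$ as under $P$, and then $U_1\sim\mathrm{Bernoulli}(V_1(S_1))$.
2. At history $h$, draw the proposal from $\pi_t(a\mid h,u)=\pi_t(a\mid h)\,[v_t(h,a)]_u/[V_t(h)]_u$, where $u=U_t$.
3. If $a$ is executed, set $U_{t+1}=U_t\xi_t$, with a fresh draw $\xi_t\sim\mathrm{Bernoulli}(Q_t(h,a)/v_t(h,a))$.
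4. For $t<T$, draw $S_{t+1}$ from $P(ds\mid h,a)\,[V_{t+1}(h,a,s)]_u/[Q_t(h,a)]_u$, where $u=U_{t+1}$.
5. Set $Y=U_{T+1}$.

These are probability kernels by the definition of $V_t$, the inequality $Q_t\le v_t$, and (2).

*The world satisfies (1).* All the numbers $v_t(h,a)$ lie in $[\psi_t(m_t^Q(h)),m_t^Q(h)]$. So $v_t(h,a')\ge\psi_t(v_t(h,a))$ for all $a,a'$. By (5), this gives (1) when $0<V_t(h)<1$. If $V_t(h)\in\{0,1\}$, the kernel in step 2 does not depend on $u$.

*The observed law is $P$.* Suppose that every proposal is executed, that $H_t$ has its law under $P$, and that $U_t$ has conditional mean $V_t(H_t)$. This holds for $t=1$.

By step 2, the conditional probability of $(A_t,U_t)=(a,u)$ is $\pi_t(a\mid H_t)[v_t(H_t,a)]_u$. So $A_t$ has the correct law, and $U_t$ has mean $v_t$ given $(H_t,A_t)$. By step 3, $U_{t+1}$ has mean $Q_t$ given $(H_t,A_t)$. By step 4, the conditional law of $(S_{t+1},U_{t+1})$ is $P(ds\mid H_t,A_t)[V_{t+1}(H_t,A_t,s)]_u$, which continues the induction. At the last step, $Y$ has conditional mean $Q_T=\mu_T$, as required.

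Finally, $Y\le U_1$ whatever actions are executed. Every policy therefore has value at most $\mathbb E[U_1]=\mathbb E[v_1^Q]$ in this world. ∎

### B.3 Proof of Corollary 1

If every $B_t^\mu(H_t)$ is almost surely empty, backward induction in (2) gives $Q=\mu$ almost surely. Then $V^\star=\mathbb E[Y]$.

Otherwise, fix a time $t$ at which this fails. Take $f_t=\mu_t$ and $f_s\equiv0$ for $s\ne t$, so that $\bar\pi^f$ overrides only at time $t$. In Lemma 1 we have $\bar f_t=\mu_t$ and $\mathbb E[\bar v_1]=\mathbb E[\bar v_t]$. Hence $\underline V(\bar\pi^f)\ge\mathbb E[v_t^\mu]>\mathbb E[\mu_t]=\mathbb E[Y]$. The strict inequality uses the positivity of $\pi_t$. ∎

## C Proof of learning rates

### C.1 Proof of Lemma 2

We drop the superscript $f$.

(a) Rearranging (4) gives
$$
\Phi=\sum_{t=1}^TI_{t-1}(\Omega_{t-1}v_t-\Omega_tf_t)+I_T\Omega_TY.
$$
Let $\bar\Omega=\max\{1,\max_tI_{t-1}\Omega_t\}$, which is at most $\min\{\Omega^*,LM\}$.

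Before the first time that $A_t\in B_t$, we have $v_t=f_t$ and the $t$-th term is $-I_{t-1}(\Omega_t-\Omega_{t-1})f_t$. These terms sum to a number in $[-\bar\Omega,0]$. At the first time that $A_t\in B_t$, the term is $I_{t-1}\Omega_{t-1}v_t\in[0,\bar\Omega]$, and all later terms vanish. If there is no such time, the only remaining term is $I_T\Omega_TY\in[0,\bar\Omega]$. Hence $|\Phi|\le\bar\Omega$.

(b) Fix a world and use Lemma 1. For $a\in B_t(h)$, convexity of $\psi$ gives
$$
(\bar v_t-v_t)(h,a)\ge\psi'(m_t(h))\,(\bar f_t-f_t)(h,a_t(h)).
$$
For all other $a$ we have $\bar v_t-v_t=\bar f_t-f_t$. Averaging over $a$ and using $\tilde\pi=\pi$ gives
$$
\mathbb E[\bar v_t-v_t\mid H_t]\ge\mathbb E[\omega_t(\bar f_t-f_t)\mid H_t].
$$
Put $e_t=\mathbb E[I_{t-1}\Omega_{t-1}(\bar v_t-v_t)]$, so that $e_{T+1}=0$. Since $\bar f_t\ge0$ and $I_t\le I_{t-1}$,
$$
e_t\ge\mathbb E[\Omega_t(I_t\bar f_t-I_{t-1}f_t)]=\mathbb E[\Omega_t(I_tv_{t+1}-I_{t-1}f_t)]+e_{t+1}.
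$$
The equality uses $\bar f_t=\mathbb E[\bar v_{t+1}\mid H_t,A_t]$. Summing over $t$ gives $\mathbb E[\bar v_1]\ge\mathbb E[\Phi]$.

(c) By (2) and Theorem 1,
$$
\mathbb E[\Phi]=V^\star-\mathbb E\sum_t\Omega_t(I_{t-1}-I_t)Q_t .
$$
The sum vanishes unless $\Omega^*>M$. In that case it has at most one nonzero term, which is at most $LM$. ∎

### C.2 Proof of Lemma 3

Write $\Delta=\Delta(\tilde\pi)$ and drop the superscript $Q$.

Replace $\tilde\pi_t$ by $\pi_t$ at all histories where $\sum_{s\le t}D_s>1$. This changes the weights only on an event of probability at most $\Delta$. After the replacement, $\mathbb E\sum_tD_t\le\Delta$. We may therefore assume this inequality.

**Step 1: one-step inequalities.** Put
$$
\beta_t=\pi_t(B_t\mid H_t),\qquad g_t=\pi_t(a_t\mid H_t)\,\rho_t .
$$
These agree when $\tilde\pi=\pi$. In general, suppressing $H_t$ and using $\tilde\pi_t(B_t)=\tilde\pi_t(a_t)\rho_t$,
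$$
|\sqrt{g_t}-\sqrt{\beta_t}|\le\sqrt{C-1}\,\Big|\sqrt{\pi_t(a_t)}-\sqrt{\tilde\pi_t(a_t)}\Big|+\Big|\sqrt{\tilde\pi_t(B_t)}-\sqrt{\pi_t(B_t)}\Big|\le\sqrt{CD_t}.
$$
The last step uses the triangle inequality in $\ell^2(B_t)$, Cauchy–Schwarz, and $a_t\notin B_t$. It follows that
$$
(g_t-\beta_t)_+\le2\sqrt{Cg_tD_t},\qquad g_t\le2\beta_t+2CD_t.\tag{8}
$$

Assumption 2 and (2) imply $Q_t\le b$. Let $Z_t=b-Q_t(H_t,A_t)\in[0,1]$ and $Z_0=b-V^\star$. Let $\mathcal G_t=\sigma(H_t,A_t)$, with $\mathcal G_0$ trivial. Then $\mathbb E[b-V_t\mid\mathcal G_{t-1}]=Z_{t-1}$. By the definition of $V_t$,
$$
b-V_t=\mathbb E[\mathbf 1\{A_t\notin B_t\}Z_t\mid H_t]+\beta_t\,(b-\psi(m_t)).\tag{9}
$$
Apply (7) with $x=m_t$ and $\rho=\rho_t$ on the event $A_t=a_t$. This gives
$$
\mathbb E[\omega_t^pZ_t\mid H_t]\le\mathbb E[\mathbf 1\{A_t\notin B_t\}Z_t\mid H_t]+g_t\,(b-\psi(m_t)).
$$
Combining this with (8) and (9) yields
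$$
\mathbb E[\omega_t^pZ_t\mid\mathcal G_{t-1}]\le Z_{t-1}+2\,\mathbb E\big[\sqrt{Cg_tD_t}\mid\mathcal G_{t-1}\big].\tag{10}
$$
With $\eta=b-\psi(b)>0$, (9) also gives
$$
\mathbb E[\mathbf 1\{A_t\notin B_t\}Z_t\mid\mathcal G_{t-1}]\le Z_{t-1}-\eta\,\mathbb E[\beta_t\mid\mathcal G_{t-1}].\tag{11}
$$

**Step 2: a large weight leaves little room for improvement.** Fix $x\ge1$. Let $\tau$ be the first $t$ with $\Omega_t>x$, and $\tau=\infty$ if there is none. Multiply (10) by $\Omega_{t-1}^p\mathbf 1\{t\le\tau\}$, sum over $t\le T$, and apply Cauchy–Schwarz:
$$
x^p\,\mathbb E[Z_\tau;\tau\le T]\le\mathbb E[\Omega^p_{\tau\wedge T}Z_{\tau\wedge T}]\le1+2\sqrt{C\Delta}\,\Big(\mathbb E\sum_{t\le\tau\wedge T}\Omega_{t-1}^{2p}g_t\Big)^{1/2}.
$$
While $\Omega_{t-1}$ is positive it equals its running maximum. Given $H_t$, the expected increment of the running maximum of $\Omega^{2p}$ is therefore
$$
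\Omega_{t-1}^{2p}\,\pi_t(a_t)\big((1+\psi'(m_t)\rho_t)^{2p}-1\big)\ge\Omega_{t-1}^{2p}\,g_t/\Gamma .
$$
The running maximum of $\Omega$ at time $\tau\wedge T$ is at most $\min\{\Omega^*,Lx\}$. Hence
$$
\mathbb E[Z_\tau;\tau\le T]\le x^{-p}+Kx^{-p}\sqrt{\Delta\,\mathbb E\big[\min\{\Omega^*,Lx\}^{2p}\big]}.\tag{12}
$$

**Step 3: further growth requires room.** If $\Omega^*>eLx$, then $\tau\le T$ and $\Omega_\tau\le Lx$. On this event,
$$
\sum_{t>\tau}\mathbf 1\{\Omega_{t-1}>0\}\log\max\{1,\omega_t\}\ge1 .
$$
We have $\mathbb E[\log\max\{1,\omega_t\}\mid H_t]\le\Gamma g_t$. Multiplying (11) by $\mathbf 1\{t>\tau,\ \Omega_{t-1}>0\}$ and telescoping gives
$$
\eta\,\mathbb E\sum_{t>\tau}\mathbf 1\{\Omega_{t-1}>0\}\,\beta_t\le\mathbb E[Z_\tau;\tau\le T].
$$
By Markov's inequality and (8),
$$
P(\Omega^*>eLx)\le\frac{2\Gamma}{\eta}\,\mathbb E[Z_\tau;\tau\le T]+2C\Gamma\Delta.\tag{13}
$$

**Step 4: removing the horizon.** Let $\varphi(x)=x^{-p}+\Delta$ and
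$$
G=\max\Big\{1,\ \sup_{x\ge1}\frac{P(\Omega^*>x)}{\varphi(x)}\Big\}.
$$
This is finite because $\Omega^*\le L^T$. Integrating the tail gives
$$
\mathbb E\big[\min\{\Omega^*,Lx\}^{2p}\big]\le1+G\int_1^{Lx}2p\,y^{2p-1}\varphi(y)\,dy\le KG\,x^{2p}\varphi(x).
$$
Insert this into (12) and (13). Since $\Delta\le\varphi(x)\le(eL)^p\varphi(eLx)$, we obtain
$$
P(\Omega^*>eLx)\le K\sqrt G\,\varphi(eLx)\qquad\text{for all }x\ge1.
$$
For $1\le y\le eL$ we have $\varphi(y)\ge(eL)^{-p}$. Together these give $G\le K\sqrt G$, so $G\le K$. ∎

### C.3 Proof of Theorem 2

We repeatedly use the fact that $\mathbb E[e^X]\le1$ implies $P(X>d)\le e^{-d}$. Below we apply it to five families of variables, each of size at most $|\mathcal F||\Pi|$. All the resulting inequalities hold simultaneously with probability at least $1-\delta$.

**The behavior policy.** First, $\mathbb E[e^{\ell(\tilde\pi)-\ell(\pi)}]=1$. So $\ell(\tilde\pi)\le\ell(\pi)+d$ for all $\tilde\pi\in\Pi$, which means that $\pi\in\hat\Pi$.

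Second, the conditional mean of $\sqrt{\tilde\pi_t(A_t\mid H_t)/\pi_t(A_t\mid H_t)}$ given $H_t$ is $1-D_t/2\le e^{-D_t/2}$. Iterating over steps and episodes gives
$$
\mathbb E\exp\Big(\tfrac12\big(\ell(\tilde\pi)-\ell(\pi)\big)+\tfrac n2\,\hat{\mathbb E}_n\sum_tD_t\Big)\le1.
$$
Hence $n\,\hat{\mathbb E}_n\sum_tD_t\le3d$ for all $\tilde\pi\in\hat\Pi$.

Third, $X=\min\{1,\sum_tD_t\}$ satisfies $\mathbb E[e^{-X}]\le1-\Delta(\tilde\pi)/2\le e^{-\Delta(\tilde\pi)/2}$. So $n\Delta(\tilde\pi)/2\le n\hat{\mathbb E}_nX+d$. We conclude that
$$
\Delta(\tilde\pi)\le8\varepsilon\qquad\text{for all }\tilde\pi\in\hat\Pi.\tag{14}
$$

**Part (i).** By Lemma 2(a), $|\lambda\Phi|\le1/2$. For $|z|\le1/2$ we have
$$
e^{z-z^2}\le1+z,\qquad e^{-z+z^2}\le1-z+4z^2 .
$$
The first inequality gives, for all $f\in\mathcal F$,
$$
\hat{\mathbb E}_n[\Phi_{f,\pi}-\lambda\Phi_{f,\pi}^2]\le\mathbb E[\Phi_{f,\pi}]+\varepsilon/\lambda .
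$$
Since $\pi\in\hat\Pi$, Lemma 2(b) proves (i).

**Part (ii).** The second inequality gives, for all $\tilde\pi\in\Pi$,
$$
\hat{\mathbb E}_n[\Phi_{Q,\tilde\pi}-\lambda\Phi_{Q,\tilde\pi}^2]\ge\mathbb E[\Phi_{Q,\tilde\pi}]-4\lambda\,\mathbb E[\Phi_{Q,\tilde\pi}^2]-\varepsilon/\lambda.\tag{15}
$$
In each of the three cases defining $r_p$, the level $M=r_p(\varepsilon)/\varepsilon$ satisfies
$$
M^{-p}\le\varepsilon,\qquad1+\int_1^{LM}x^{1-p}\,dx\le KM^2\varepsilon .
$$
For $\tilde\pi\in\hat\Pi$, Lemma 3 and (14) therefore give $P(\Omega^*>M)\le K\varepsilon$. With Lemma 2(a), they also give
$$
\mathbb E[\Phi_{Q,\tilde\pi}^2]\le1+K\int_1^{LM}x\,(x^{-p}+\varepsilon)\,dx\le KM^2\varepsilon .
$$
By (15) and Lemma 2(c), $\hat V(Q)\ge V^\star-KM\varepsilon=V^\star-Kr_p(\varepsilon)$. If $Q\in\mathcal F$, then $\hat V(\hat f)\ge\hat V(Q)$, and (ii) follows from (i). ∎

### C.4 Proof of Theorem 3

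Put $\varepsilon=k/n$ and $M=r_p(\varepsilon)/\varepsilon$. With $x_*$ from Lemma 4, define
$$
F(x)=\frac xC+\Big(1-\frac1C\Big)\psi(x),\qquad\omega=1+(C-1)\psi'(x_*),\qquad s=\frac{b-x_*}{b-F(x_*)}.
$$
Since $0<x_*<b$, we have $0<s<1$. The equality case of (7) gives $s=C\omega^{-p}$. Since $F'(x_*)=\omega/C$, we also have $sF'(x_*)=\omega^{1-p}$.

Let $m\ge1$ be the integer with $\omega^{m-1}\le M<\omega^m$. Then $m+1\le K\log(e/\varepsilon)$, so we may assume $T\ge m+1$. Summing the geometric series in each of the three cases gives
$$
\frac{M^2\varepsilon}K\le\Sigma:=\sum_{t=1}^m\omega^{(2-p)(t-1)}\le KM^2\varepsilon.\tag{16}
$$
Let $\theta_t=\theta\,\omega^{t-1}/M$ for $t\le m$. Here $\theta>0$ is a small constant depending only on $(\Gamma,C,b)$. We take it small enough that $\sum_t\theta_t\le1/2$.

**The laws.** The laws are indexed by $\nu\in\{0,1\}^k$. At every history, action $1$ has probability $1/C$ and action $0$ has the remaining probability. The initial state $i$ is uniform on $\{1,\dots,k\}$.

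An episode starts *active*. It is *absorbed at $z$* when it enters a state from which $Y\sim\mathrm{Bernoulli}(z)$ regardless of later actions. While it is active, the transitions are as follows.

- Action $0$ absorbs at $y_0$ if $t=1$, and at $0$ if $t\ge2$. The number $y_0\le x_*$ is chosen below and does not depend on $\nu$.
- For $t\le m$, action $1$ keeps the episode active with probability $s_t=s(1-\nu_i\theta_t)$. Otherwise it absorbs at $b$.
- For $t=m+1$, action $1$ absorbs at $x_*$.

All these laws satisfy Assumption 2.

**Separation.** Let $x_t$ be the value of $Q_t$ at an active history and action $1$. By (2), $x_{m+1}=x_*$ and
$$
x_t=b-s_t\,(b-F(x_{t+1})).
$$
If $\nu_i=0$, then $x_t=x_*$ for all $t$. If $\nu_i=1$, convexity of $F$ gives
$$
x_t-x_*\ge\theta_t(b-x_*)+(1-\theta_t)\,\omega^{1-p}\,(x_{t+1}-x_*).
$$
Write $z_1$ for $x_1-x_*$ in the case $\nu_i=1$. Iterating, and using $\prod_t(1-\theta_t)\ge1/2$ and (16), gives
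$$
z_1\ge\frac{b-x_*}2\cdot\frac{\theta\,\Sigma}M\ge\frac{\theta\,r_p(\varepsilon)}K .
$$
Put $\gamma=\min\{z_1/\Gamma,\ x_*-\psi(x_*)\}$ and $y_0=\psi(x_*)+\gamma/2$. Then $y_0\le x_*\le x_1$. Since $r_p\le1$, we have $\gamma\ge\theta\,r_p(\varepsilon)/K$. Since $\psi'\ge1/\Gamma$,
$$
\psi(x_1)=y_0-\gamma/2\ \text{ if }\nu_i=0,\qquad\psi(x_1)\ge y_0+\gamma/2\ \text{ if }\nu_i=1.\tag{17}
$$

**Loss from a wrong first decision.** Write $x_1^{(i)}$ for $x_1$ in initial state $i$. By Theorem 1,
$$
V^\star=\frac1k\sum_i\Big[\frac{x_1^{(i)}}C+\Big(1-\frac1C\Big)\max\{y_0,\psi(x_1^{(i)})\}\Big].
$$

Modify the world of Appendix B.2 at time $1$ only. Given $i$, choose the joint law of $(U_1,A_1)$ so that $A_1$ has its observed law, and $U_1$ has mean $x_1^{(i)}$ given $A_1=1$ and mean $\psi(x_1^{(i)})$ given $A_1=0$. This satisfies (1) by (5). If action $1$ is executed, set $U_2=U_1$. If action $0$ is executed, draw a fresh $U_2\sim\mathrm{Bernoulli}(y_0)$.

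When proposals are executed, $U_2$ still has conditional mean $Q_1$. The induction in Appendix B.2 therefore shows that this world has the correct observed law. Moreover, $Y\le U_2$ under every policy.

Let $\alpha_i$ be the probability that a policy $\bar\pi$ executes action $1$ at time $1$ when the state is $i$ and the proposal is $0$. In the modified world its value is at most
$$
\frac1k\sum_i\Big[\frac{x_1^{(i)}}C+\Big(1-\frac1C\Big)\big(\alpha_i\,\psi(x_1^{(i)})+(1-\alpha_i)\,y_0\big)\Big].
$$
By (17) and $C\ge2$,
$$
V^\star-\underline V(\bar\pi)\ge\frac\gamma4\cdot\frac1k\sum_i|\alpha_i-\nu_i|.\tag{18}
$$

**Indistinguishability.** Let $\nu$ and $\nu'$ differ only in coordinate $i$, with $\nu_i=1$ and $\nu_i'=0$. Under $P_\nu$, the probability that an episode starts in state $i$, is active at time $t$, and takes action $1$ is at most $k^{-1}(s/C)^{t-1}=k^{-1}\omega^{-p(t-1)}$.

The Kullback–Leibler divergence of $\mathrm{Bernoulli}(s(1-\theta_t))$ from $\mathrm{Bernoulli}(s)$ is at most their $\chi^2$ divergence, $s\theta_t^2/(1-s)$. The chain rule and (16) give
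$$
\mathrm{KL}\big(P_\nu^{\otimes n}\,\|\,P_{\nu'}^{\otimes n}\big)\le\frac{Kn}k\sum_{t=1}^m\omega^{-p(t-1)}\theta_t^2=\frac{K\theta^2\Sigma}{M^2\varepsilon}\le K\theta^2 .
$$
Fix $\theta$ small enough that this is at most $1/2$. By Pinsker's inequality, the two sample laws are within total variation distance $1/2$.

For any data-dependent policy it follows that $\mathbb E_\nu[1-\alpha_i]+\mathbb E_{\nu'}[\alpha_i]\ge1/2$. Averaging over $i$ and over the hypercube, some $\nu$ satisfies
$$
\mathbb E_\nu\Big[\frac1k\sum_i|\alpha_i-\nu_i|\Big]\ge\frac14 .
$$
The variable in brackets lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/8$. On that event, (18) gives $V^\star-\underline V(\bar\pi)\ge\gamma/32\ge r_p(k/n)/K$. ∎
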